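# Age and Value of Information with Many Non-Preemptive Servers: A Phase Transition for Multi-Class Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples arrive as a rate $\lambda$ Poisson process at $m$ servers that neither queue nor preempt. Each sample has an i.i.d. class, which determines its value and processing time distribution and stays hidden until processing ends. A monitor holds the freshest processed sample. We determine how closely causal admission control can approach the ideal of zero age of information (AoI) and maximal value of information (VoI). We assume that processing times have a finite second moment and a density of order $u^{k-1}$ near $u=0$, with $k\ge1$, and that the most valuable classes account for a fraction $q\in(0,1)$ of the very short processing times. There is a phase transition at $q=1-1/k$. Below it, the optimal weighted AoI/VoI objective stays a constant away from the ideal, whatever $m$ and $\lambda$ are. At the transition, the gap closes logarithmically. Above it, the gap closes polynomially, and we give matching bounds whose exponents vary continuously with $q$. For hyperexponential service, the gap is of order $m^{-q/(2+q)}+\lambda^{-q/(2+2q)}$.

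## I. Introduction

Suppose that camera frames are analyzed for a display, and that the importance of a frame is known only once its analysis is complete. Arafa and Yates [1] model this with multi-class updates and a single server. They rule out queueing, which makes samples stale, and preemption, which penalizes samples that take long to process. Their optimal stationary policy protects a valuable update by leaving the server idle, so that value is bought with age.

A natural way to improve on this tradeoff is to add hardware. With many servers and frequent samples, an ordinary update can be replaced almost at once, and admissions can pause whenever a valuable one appears. One might expect such a system to show a fresh and valuable update nearly all the time.

However, a fast search needs many samples in service. When a valuable update appears, some of these are fresher than it, and they will overwrite it even if admissions stop. This leads us to ask

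> *can enough servers and samples remove the conflict between age and value, and if so, how many are needed?*

We answer this for processing time densities that behave like $u^{k-1}$ near zero, a family that includes the hyperexponential examples of [1] and multi-stage processing. The answer depends on the sign of $\gamma=1-k(1-q)$. If $\gamma<0$, no amount of hardware removes the conflict. If $\gamma\ge0$, the conflict vanishes in the limit, and we find the rate, up to constant factors when $\gamma>0$. The lower bounds hold for all causal admission policies, including randomized and non-stationary ones.

### A. Related Work

The closest work is [1], whose model and objective we adopt, with $m$ servers in place of one. Its policy extends the waiting rule of [2]. Other single-server treatments of value use nonlinear functions of age [3] or add up the values of all received packets [4].

For parallel servers, AoI has been analyzed in infinite-server queues [5], [6], preemptive systems [7], Erlang loss systems [8], and two-step processing [9]. Age-optimal and near-optimal scheduling is studied in [10]. We take the freshest-update rule from this literature. In these works a fresher delivery is never harmful, so the overwriting effect does not arise. We know of no earlier bounds on the objective of [1] with many servers.

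Our construction uses Nevzorov's theorem on the independence of record indicators [11]; see also [12]. The other tools are standard drift and martingale inequalities.

### B. Notation

The positive constants $c$ and $C$ may change from line to line. They depend only on the class parameters, the processing time distributions, and the weight $\beta$. A subscript $r$ marks an additional dependence on $r$. We write $f\asymp g$ if $cg\le f\le Cg$, and $[x]^+=\max(x,0)$.

## II. System Model

There are finitely many classes. Independently of everything else, a sample has class $i$ with probability $p_i>0$. It then has a processing time with density $f_i$, and value $\nu_ie^{-\alpha_i u}$ at age $u$, where $\nu_i,\alpha_i\ge0$. The overall processing time $Y$ satisfies $\mathbb E[Y^2]<\infty$.

Each arrival is either discarded or admitted immediately to one of the $m$ servers, if one is idle. An admitted sample is processed to completion. A *policy* makes these decisions from past arrivals, past completions, the classes of completed samples, and independent randomness.

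The monitor holds the freshest completed sample, whose age and value at time $t$ are $\Delta(t)$ and $V(t)$. A sample in service is *live* if it is fresher than the one held. A *delivery* is the completion of a live sample.

Let $\nu^*=\max_i\nu_i$. Classes with $\nu_i=\nu^*$ are *top*, and the others are *ordinary*. The system starts empty, with an ordinary placeholder of age and value zero at the monitor.

We assume throughout that, for some real $k\ge1$ and coefficients $\kappa_i\ge0$,
$$f_i(u)=\kappa_i\,k u^{k-1}+O(u^k)\quad(u\downarrow0),\qquad q\triangleq\frac{\sum_{i\text{ top}}p_i\kappa_i}{\sum_ip_i\kappa_i}\in(0,1).\tag{1}$$
We choose the time unit so that $\sum_ip_i\kappa_i=1$, which affects only constants. Given the observed past, a sample that has been in service for a short time $u$ then completes as a top or an ordinary sample at the respective rates
$$q\,ku^{k-1}(1+O(u))\quad\text{and}\quad(1-q)\,ku^{k-1}(1+O(u)).\tag{2}$$

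## III. Problem Formulation and Objective

Let $I(t)$ indicate that the monitor holds an ordinary update. Define $\overline{\mathtt{AoI}}$, $\overline{\mathtt{VoI}}$ and $\overline{\mathtt{Ord}}$ as the upper limits, as $T\to\infty$, of the averages over $[0,T]$ of $\mathbb E\Delta(t)$, $\mathbb EV(t)$ and $\mathbb EI(t)$.

The objective of [1] is $(1-\beta)\overline{\mathtt{AoI}}-\beta\overline{\mathtt{VoI}}$. It can never be below $-\beta\nu^*$, so we study the gap
$$G(m,\lambda)\triangleq\inf_{\text{policies}}\Big\{(1-\beta)\,\overline{\mathtt{AoI}}+\beta\,\big(\nu^*-\overline{\mathtt{VoI}}\big)\Big\}.$$

## IV. Main Result

We state the results here, illustrate them in Section V, and prove them in Section VI.

### A. Solution Summary

Define
$$\gamma\triangleq1-k(1-q).$$

**Theorem 1.** *Assume (1). Let $0<\beta<1$, or let $\beta=1$ and $\alpha_i>0$ for every top class.*

*(a) If $\gamma<0$, then $G(m,\lambda)\ge c$ for all $m$ and $\lambda$.*

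*(b) If $\gamma=0$, then $G(m,\lambda)=(\ln\min(m,\lambda))^{-1+o(1)}$ as $\min(m,\lambda)\to\infty$.*

*(c) If $\gamma>0$, then for all sufficiently large $m$ and $\lambda$,*
$$G(m,\lambda)\asymp m^{-\frac{\gamma}{k\gamma+k+1}}+\lambda^{-\frac{\gamma}{(k+1)(\gamma+1)}}.$$

When $\gamma>0$, we can also price separate targets for age and class.

**Theorem 2.** *Assume (1), $\gamma>0$ and $\lambda\ge1$. Let $a,\epsilon>0$ be sufficiently small, with $a\ln(1/\epsilon)\le1$, and put $\Lambda=(a\epsilon^{1/\gamma})^{-(k+1)}$. A policy with $\overline{\mathtt{AoI}}\le a$ and $\overline{\mathtt{Ord}}\le\epsilon$ exists if $\lambda\ge C\Lambda$ and $m\ge C\epsilon\Lambda$. It exists only if $\lambda\ge c\Lambda$ and $m\ge c\epsilon\Lambda$.*

### B. Discussion

The threshold has a simple informal explanation. To obtain a delivery within a short time $\tau$, one admits about $\tau^{-k}$ samples. The rest of this batch produces about $k\ln(t/\tau)$ further deliveries by time $t$, each ordinary with probability about $1-q$. The monitor therefore keeps showing top updates until $t$ with probability about $(t/\tau)^{-k(1-q)}$. The mean holding time can dwarf the search time $\tau$ exactly when this tail is not integrable, that is, when $\gamma\ge0$. The main work is to show that no adaptive policy does better.

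The obstruction in part (a) is a cost of forbidding preemption while always displaying the freshest update. With preemption, the gap is $O(m^{-1/(2k+1)}+\lambda^{-1/(2k+2)})$ for every $q\in(0,1)$; see Section VI-C. Thus, with many servers, preemption can protect value even when the valuable samples are the slow ones.

Our results do not cover buffers, or processing times bounded away from zero.

## V. Examples: Hyperexponential and Two-Stage Service

We take the parameters of [1]: two equiprobable classes with $[\nu_1,\nu_2]=[100,1]$ and mean processing times $1/\mu_1$ and $1/\mu_2$.

With exponential processing in each class, $k=1$ and $\gamma=q=\mu_1/(\mu_1+\mu_2)$, so the gap always closes. Now keep the same means, but split processing into two i.i.d. exponential stages, such as feature extraction and matching. Then $k=2$, $q=\mu_1^2/(\mu_1^2+\mu_2^2)$ and $\gamma=2q-1$. For the three rate pairs used in [1], Theorem 1 gives the following orders for $G$.

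| $[\mu_1,\mu_2]$ | One stage | Two stages |
|---|---|---|
| $[0.1,\,1]$ | $m^{-1/23}+\lambda^{-1/24}$ | bounded away from zero |
| $[1,\,1]$ | $m^{-1/5}+\lambda^{-1/6}$ | $(\ln\min(m,\lambda))^{-1+o(1)}$ |
| $[1,\,0.1]$ | $m^{-5/16}+\lambda^{-5/21}$ | $m^{-33/167}+\lambda^{-33/200}$ |

With two stages, the three examples fall into the three different regimes.

## VI. Derivation of Theorems 1 and 2

For $s\le1$, let
$$\Gamma_s(x)=\int_0^x\min(1,v^{s-1})\,dv.$$
Always $\Gamma_s(x)\le x$. If $s<0$, then $\Gamma_s\le1+1/|s|$. If $s>0$, then $\Gamma_s(x)\le x^s/s$, and $\Gamma_s(x)\ge x^s$ for $x\ge1$. Finally, $\Gamma_0(x)=1+\ln x$ for $x\ge1$.

### A. Lower Bounds

Call a policy *$(a,\epsilon)$-feasible* if there are arbitrarily large $T$ for which the averages over $[0,T]$ of $\mathbb E\min(\Delta(t),1)$ and $\mathbb EI(t)$ are at most $a$ and $\epsilon$, respectively.

**Proposition 1.** *There is $c_0>0$ such that the following hold for $a,\epsilon\le c_0$.*

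*(i) If $\gamma<0$, no policy is $(a,\epsilon)$-feasible.*

*(ii) Let $\gamma=0$, fix an integer $r\ge3$, and let $K=\ln\min(m,\lambda)\ge C_r$. If $a\le1/K$, feasibility requires $\epsilon\ge c_rK^{-r/(r-2)}$.*

*(iii) Let $\gamma>0$, $\lambda\ge1$ and $a\ln(1/\epsilon)\le2$. Feasibility requires $\lambda\ge c\Lambda$ and $m\ge c\epsilon\Lambda$, where $\Lambda=(a\epsilon^{1/\gamma})^{-(k+1)}$.*

Fix an $(a,\epsilon)$-feasible policy. The proof has five steps.

**Step 1: A typical window.** Fix an integer $\ell$ with $((1+q)/2)^\ell\le1/8$. Put $x=40\ell a$ and $w=(\ell+1)x$. Then $w\asymp a$, and $w\le1$ when $c_0$ is small.

The truncated processing times $\min(Y,1)$ of the samples admitted in $[0,T]$ sum to at most $m(T+1)$. By Wald's identity, the expected number of these samples is at most $Cm(T+1)$. Choose $t_0$ uniformly in $[0,T-w]$, for a large $T$ given by feasibility. By Markov's inequality, each of the following fails with probability at most $1/4$:
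$$\sum_{j=1}^{\ell}\mathbb P(\Delta(t_0+jx)\ge x)\le\frac18,\qquad\int_{t_0}^{t_0+w}\mathbb EI(t)\,dt\le5\epsilon w,\qquad\mathbb E[\text{admissions in }(t_0,t_0+w]]\le Cmw.\tag{3}$$
Fix a $t_0$ satisfying all three. From now on, we count only samples admitted in this window, and only their deliveries within it. Older samples cannot affect whether these samples are live. Write $\langle X\rangle=\mathbb E\int_{t_0}^{t_0+w}X(t)\,dt$.

Let $n=n(t)$ be the number of live samples, and let $u_1<\dots<u_n$ be their ages. A delivery of rank $j$ leaves exactly ranks $1,\dots,j-1$ live. Define
$$h_j=ku_j^{k-1},\qquad H=\sum_jh_j,\qquad Z=\sum_ju_j^k.$$
Let $b(t)$ indicate that the monitor holds an ordinary sample of the window. By (3), $\langle b\rangle\le5\epsilon w$.

By (2), rank $j$ completes at a rate between $h_j/2$ and $2h_j$. There is also a constant $C_0$ such that, for any
$$\rho\in[\,q+C_0a,\ (1+q)/2\,],$$
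a delivery is top and of rank $j$ with probability at most $\rho h_j/H$, given its time and the history before it. Put $\gamma'=1-k(1-\rho)<1$.

By (3), with probability at least $7/8$ there are $\ell$ or more deliveries by time $t_0+\ell x$. The probability that the first $\ell$ deliveries occur and are all top is at most $1/8$. Hence, with probability at least $3/4$, an ordinary delivery occurs while at least $x$ time remains. It follows that
$$\mathbb E[\text{time in the window holding a top update after the first ordinary delivery}]\ge\tfrac34x-5\epsilon w\ge cw.\tag{4}$$

**Step 2: Live samples cannot be too old.** A policy might try to obtain fast deliveries from a few old samples with high completion rates. The next lemma limits this.

**Lemma 1.** *For every integer $r\ge1$, $\langle HZ^r\rangle\le C_r\langle H\rangle$ and $\langle Z^r\rangle\le C_rw$.*

*Proof.* For $p\ge k-1$ and $i>j$, we have $h_ju_i^p\ge h_iu_j^p$. Therefore
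$$\sum_jh_j\sum_{i\ge j}u_i^p\ge\frac H2\sum_iu_i^p.\tag{5}$$
We use two nonnegative potentials that start at zero and do not jump at admissions. By Dynkin's formula, each has a nonnegative expected integrated drift. The formula applies because all quantities are bounded by polynomials in the Poisson number of arrivals.

The first potential is $Z^r$. Between deliveries, $\dot Z=H$. A delivery of rank $j$ reduces $Z^r$ by at least $Z^{r-1}\sum_{i\ge j}u_i^k$. By (5), the drift is at most
$$H\,(rZ^{r-1}-Z^r/4)\le H\,(C_r-Z^r/8),$$
which gives the first claim.

The second potential is $U(Z+8r)^r$, where $U=\sum_ju_j^{k+1}$. Between deliveries it grows at rate at most $(Z+8r)^r[(k+1)Z+HU/8]$. By (5), deliveries reduce it at mean rate at least $(Z+8r)^rHU/4$. The Cauchy–Schwarz inequality gives $HU\ge kZ^2$. The drift is therefore at most
$$(Z+8r)^r\big[(k+1)Z-kZ^2/8\big]\le C_r-Z^r,$$
which gives the second claim. ∎

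**Step 3: Runs of top updates are short.** The *run* of a delivery lasts from that delivery until the first ordinary delivery at or after it, or until the window ends.

**Lemma 2.** *Suppose that $n$ samples are live just before a delivery. Given its time and the history before it, its run has expected length at most $Cn^{-1/k}\,\Gamma_{\gamma'}(wn^{1/k})$.*

*Proof.* Number the deliveries $1,2,\dots$, starting from this one, and let $n_i$ be the live count just after delivery $i$. Set $M_0=(n+1)^{\rho-1}$. Set $M_i=(n_i+1)^{\rho-1}$ if deliveries $1,\dots,i$ occur and are all top, and $M_i=0$ otherwise.

Suppose that $N$ samples are live just before delivery $i$. Since $h_j$ is nondecreasing in $j$ and $j^{\rho-1}$ is decreasing, the conditional mean of $M_i$ is at most
$$\rho\sum_{j=1}^N\frac{h_j}Hj^{\rho-1}\le\frac\rho N\sum_{j=1}^Nj^{\rho-1}\le(N+1)^{\rho-1}.$$
The last step is $\frac1N\sum_j\big(\frac j{N+1}\big)^{\rho-1}\le\int_0^1v^{\rho-1}dv$, which is Jensen's inequality applied to the order statistics of $N$ uniform variables. Without preemption, the live count cannot fall between deliveries. Hence $(M_i)$ is a nonnegative supermartingale, whatever the policy admits.

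By the maximal inequality, the run contains a top delivery with $n_i+1\le v$ with probability at most $\min(1,(v/n)^{1-\rho})$. From the first such delivery onward, the expected number of top deliveries in the run is at most $1/(1-\rho)\le C$.

Since $(u+t)^k-u^k\ge t^k$, the $n_i$ live samples all remain in service for a further time $t$ within the window with probability at most $e^{-n_it^k/2}$. The expected time in the window for which delivery $i$ is held is thus at most
$$C\min\big(w,(n_i+1)^{-1/k}\big)=C\int_0^w\mathbf 1\{n_i+1\le t^{-k}\}\,dt.$$
Summing over the run gives the bound $C\int_0^w\min(1,(nt^k)^{\rho-1})\,dt$. The substitution $v=n^{1/k}t$ completes the proof. ∎

All the time counted in (4) lies in runs of deliveries made while $b=1$. These deliveries occur at rate at most $2bH$. Put $X=Hn^{-1/k}$, with $X=0$ when $n=0$. Lemma 2 then yields
$$cw\le\big\langle b\,X\,\Gamma_{\gamma'}(wn^{1/k})\big\rangle,\qquad X\le kZ^{1-1/k}\le k(1+Z),\tag{6}$$
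where the bound on $X$ is Hölder's inequality. The constant $c$ does not depend on the choice of $\rho$.

**Step 4: The cases $\gamma\le0$.** If $\gamma<0$, take $\rho=q+|\gamma|/(2k)$, which is admissible for small $a$. Then $\gamma'=\gamma/2$, so $\Gamma_{\gamma'}$ is bounded. By (6) and Lemma 1,
$$cw\le\langle b\rangle^{1/2}\langle(1+Z)^2\rangle^{1/2}\le Cw\sqrt\epsilon.$$
This is impossible for small $\epsilon$, which proves (i).

If $\gamma=0$, take $\rho=q+C_0/K$, so that $\gamma'=kC_0/K\le1/r$. We have $\Gamma_{\gamma'}(wn^{1/k})\le CKn^{\gamma'}$ and $\langle n\rangle\le w\min(m,\lambda)=we^K$. Hölder's inequality and Lemma 1 give
$$cw\le K\,\langle b\rangle^{1-1/r-\gamma'}\langle(1+Z)^r\rangle^{1/r}\langle n\rangle^{\gamma'}\le C_rKw\,\epsilon^{1-2/r}.$$
This proves (ii).

**Step 5: The case $\gamma>0$.** Take $\rho=q+C_0a$ and put $R=\langle H\rangle$. Since $X(wn^{1/k})^{\gamma'}=X^{1-\gamma'}(wH)^{\gamma'}$, (6), Hölder's inequality and Lemma 1 give
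$$cw\le w^{\gamma'}\langle b\rangle^{1-\gamma'}\big\langle H(1+Z)^{1/\gamma'}\big\rangle^{\gamma'}\le Cw\,\epsilon^{1-\gamma'}R^{\gamma'}.$$
Because $\gamma'=\gamma+O(a)$ and $a\ln(1/\epsilon)\le2$, it follows that
$$R\ge c\,\epsilon^{1-1/\gamma}.\tag{7}$$
In particular, $R$ is large when $\epsilon$ is small.

Ordinary deliveries occur at rate at least $cH$. Each of them, except possibly the last, is followed by a delivery made while $b=1$. Thus $cR\le1+2\langle bH\rangle$, and so $\langle bH\rangle\ge cR$. Lemma 1 also gives $\langle H\mathbf 1\{Z>z\}\rangle\le CR/z$. For a large constant $z$, the indicator $\tilde b=b\,\mathbf 1\{Z\le z\}$ therefore satisfies
$$\langle\tilde bH\rangle\ge cR,\qquad\langle\tilde b\rangle\le5\epsilon w.\tag{8}$$

*Servers.* Let $Q=\sum_jh_j(n-j+1)$. Samples cease to be live at mean rate at least $Q/2$, so (3) gives $\langle Q\rangle\le Cmw$. For $v>0$, split the sum defining $H$ according to whether $n-j+1\le v$. Hölder's inequality on the first part gives
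$$H\le kv^{1/k}Z^{1-1/k}+Q/v.$$
Taking $v=2Q/H$ yields $H^{k+1}\le CQZ^{k-1}$. By (8),
$$cR\le\langle\tilde b\rangle^{\frac k{k+1}}\langle\tilde bH^{k+1}\rangle^{\frac1{k+1}}\le Cw\,\epsilon^{\frac k{k+1}}m^{\frac1{k+1}}.$$
With (7), this gives $m\ge c\epsilon\Lambda$.

*Arrivals.* Let $y=\lambda^{-1/(k+1)}\le1$, and let $N_y(t)$ count the arrivals in $(t-y,t]$, extending the Poisson process to negative times if needed. Separating live samples younger and older than $y$, and using $\lambda y^k=1/y$, we get
$$H\le ky^{k-1}N_y+\frac{kZ}y\le\frac{k(2+Z)}y+k\,[N_y-2\lambda y]^+.$$
Moreover, $\mathbb E[N_y-2\lambda y]^+\le\operatorname{Var}(N_y)/(4\lambda y)=1/4$. Now (8) gives $cR\le C\epsilon w/y+Cw$. Since $R$ is large, the last term can be absorbed, and (7) yields $\lambda\ge c\Lambda$. This proves Proposition 1. ∎

### B. A Matching Policy

**Proposition 2.** *There is $c_1>0$ such that the following holds. Let $0<4\tau\le a\le c_1$, and suppose that $\epsilon\triangleq1/\Gamma_\gamma(a/\tau)\le c_1$. If $\lambda\ge\tau^{-(k+1)}$ and $m\ge C\epsilon\tau^{-(k+1)}$, then some policy has $\overline{\mathtt{AoI}}\le Ca$ and $\overline{\mathtt{Ord}}\le C\epsilon$.*

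Note that $\epsilon\ge\tau/a$. We first ignore the limit on servers.

An *attempt of scale $\tau$*, started at time zero, admits arrivals during $[0,\tau]$, thinned to rate $\tau^{-(k+1)}$. It admits nothing afterward. It ends at the first time $t\ge2\tau$ at which its freshest completed sample is ordinary or does not exist, or at time $a$ if that is earlier. Call its duration $D$. During $[2\tau,D)$, the monitor holds a top sample of this attempt.

**Lemma 3.** $\mathbb E[D]\ge c\,\tau\,\Gamma_\gamma(a/\tau)$.

*Proof.* We use the following form of the record theorem [11], [12]. If $\xi_1,\xi_2,\dots$ are independent exponential variables with rates $r_1,r_2,\dots$, then the events $\{\xi_j=\min_{i\le j}\xi_i\}$ are independent, with probabilities $r_j/(r_1+\dots+r_j)$.

Give the sample admitted at time $(1-v)\tau$ the *position* $v$, so that smaller positions are fresher. Give it the *nominal time* $\tau+Y$ if it is top, and $Y$ if it is ordinary. Top samples complete no later than their nominal times, and ordinary samples no earlier.

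The pairs (position, nominal time) of top and ordinary samples form independent Poisson processes with intensities $dv\,dL_1(s)$ and $dv\,dL_0(s)$, where
$$L_1(s)=\tau^{-k}\,\mathbb P(\text{top},\,Y\le s-\tau),\qquad L_0(s)=\tau^{-k}\,\mathbb P(\text{ordinary},\,Y\le s).$$
Extend both processes to $v>1$ with fictitious samples.

Fix $t\in(2\tau,a)$ and a partition $2\tau=s_0<\dots<s_J=t$. Form a list as follows. Its first entry $\xi_1$ is the smallest top position with nominal time at most $s_0$, and its second is the smallest such ordinary position. Then, for each interval $(s_{j-1},s_j]$ in turn, append the smallest ordinary position with nominal time in that interval, followed by the smallest such top position. The entries are independent exponential variables.

Let $E$ be the event that no ordinary entry is smaller than all earlier entries, and suppose that $E$ and $\{\xi_1\le1\}$ both occur. Then a real top sample completes by time $2\tau$. Moreover, for every ordinary sample with nominal time $s\le t$, some fresher real top sample has nominal time at most $\max(s,2\tau)$. Hence $D\ge t$.

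Lowering $\xi_1$ preserves $E$, so $\mathbb P(E,\xi_1\le1)\ge\mathbb P(E)\,\mathbb P(\xi_1\le1)$. Applying the record theorem and refining the partition gives
$$\mathbb P(D\ge t)\ge\big(1-e^{-L_1(2\tau)}\big)\frac{L_1(2\tau)}{L_0(2\tau)+L_1(2\tau)}\exp\Big(-\int_{2\tau}^t\frac{dL_0(s)}{L_0(s)+L_1(s)}\Big).$$
By (1), the factors before the exponential are at least $c$. Also, $L_0(s)+L_1(s)\ge\tau^{-k}\mathbb P(Y\le s-\tau)$, so
$$\frac{L_0'(s)}{L_0(s)+L_1(s)}\le\frac{k(1-q)}s\Big(1+\frac{C\tau}s+Cs\Big).$$
The two error terms have bounded integrals over $[2\tau,a]$. Thus $\mathbb P(D\ge t)\ge c\,(t/\tau)^{\gamma-1}$. Since $D\ge2\tau$ always, integrating over $t$ proves the lemma. ∎

**The schedule of a frame.** Divide time into frames of length $a$. In each frame, run stages $j=0,1,\dots$ in order, for all $j$ with $\tau_j\triangleq2^j\tau\le a/4$. Stage $j$ consists of $A=\lceil C_2a\epsilon/\tau\rceil$ consecutive attempts of scale $\tau_j$. The schedule is cut off when the frame ends, and nothing more is admitted if it finishes early.

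The function $\tau\Gamma_\gamma(a/\tau)$ is nondecreasing in $\tau$. By Lemma 3, every attempt therefore has mean duration at least $c\tau/\epsilon$. Durations within a stage are i.i.d. and at most $a$. By Wald's identity, the expected number of attempts needed to fill time $a$ is at most $Ca\epsilon/\tau$. Choose $C_2$ so that, by Markov's inequality, a whole stage lasts less than $a$ with probability at most $1/4$. Stage $j$ is then reached with probability at most $4^{-j}$, and the schedule finishes early with probability at most $(4\tau/a)^2$.

Call a time *uncovered* if the monitor does not hold a top sample of the current frame. The expected uncovered time in a frame is at most
$$\sum_j4^{-j}A\cdot2\tau_j+a\,(4\tau/a)^2\le Ca\epsilon.\tag{9}$$

**The limit on servers.** Call a frame *closed* if more than $m/2$ servers are busy when it starts, and *open* otherwise. The policy admits nothing in a closed frame. In an open frame it runs the schedule, abandoning it if a sample finds no idle server.

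For the analysis, draw in advance the arrival offsets, classes and processing times for every attempt of every frame, whether or not that attempt is run. This gives the correct law, since attempts use disjoint intervals that begin at stopping times. Each frame then has an independent pool of samples, whose size is Poisson with mean
$$B=A\sum_j\tau_j^{-k}\le Ca\epsilon\,\tau^{-(k+1)}.$$

Suppose that $j$ given consecutive frames are all closed. At the start of the last one, more than $m/2$ samples are in service, all from the pools of frames preceding the first one. The number of pool samples with processing times long enough for this is Poisson, with mean at most
$$B_j=B\sum_{i\ge j-1}\mathbb P(Y>ia)\le\frac{CB}a\min\Big(1,\frac1{aj}\Big).$$
Here we used $\mathbb E[Y^2]<\infty$.

Take the constant in the hypothesis on $m$ large enough that $2eB_j/m\le\frac12\min(1,1/(aj))$. The hypothesis also implies $m\ge C/\tau$, so we may assume $m\ge8$ and $2^{-m/2}\le\tau^5\le\epsilon a^4$. The Poisson Chernoff bound gives
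$$\mathbb P(j\text{ given consecutive frames are closed})\le(2eB_j/m)^{m/2}\le\epsilon j^{-4}.\tag{10}$$
Since $B\le B_1$, the same bound shows that a pool exceeds $m/2$ samples with probability at most $\epsilon$. An open frame can be abandoned only in that event. Together with (9) and (10), this proves $\overline{\mathtt{Ord}}\le C\epsilon$.

**The age.** Say that a frame *fails* if none of its samples is delivered within it. A failed frame is entirely uncovered. Hence, given the past, an open frame fails with probability at most $C\epsilon\le1/2$.

Suppose that $N$ given consecutive frames fail, and let $j=\lfloor\sqrt N\rfloor$. Either one of $j$ disjoint blocks of $j$ frames is entirely closed, or there are at least $j$ open frames and the first $j$ of them fail. By (10), this has probability at most $j^{-3}+2^{-j}$, which is summable over $N$.

The event $\Delta(t)>(N+1)a$ requires the $N$ frames preceding the current one to fail. Thus $\mathbb E\Delta(t)\le Ca$ for all $t$, which proves Proposition 2. ∎

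### C. Completing the Proofs

The necessity in Theorem 2 is Proposition 1(iii), applied to $(2a,2\epsilon)$. For sufficiency, apply Proposition 2 with frame length $a/C$ and $\tau=(a/C)(\epsilon/C)^{1/\gamma}$, using $\Gamma_\gamma(x)\ge x^\gamma$.

For Theorem 1, observe that
$$cI(t)\le\nu^*-V(t)\le C\,(I(t)+\Delta(t)).\tag{11}$$
If every top class has $\alpha_i>0$, then also $\nu^*-V(t)\ge c\min(\Delta(t),1)$. Under either hypothesis on $\beta$, a policy with gap less than $\delta$ is therefore $(C\delta,C\delta)$-feasible, as seen by taking $T$ along a sequence that attains $\overline{\mathtt{VoI}}$. Proposition 1 with $a=\epsilon=C\delta$ gives all three lower bounds. In case (b), either $C\delta>1/K$ or part (ii) applies, and $r$ is arbitrary.

The upper bound in (c) follows from (11) and Theorem 2 with $a=\epsilon$. For (b), apply Proposition 2 with $\tau=\min(m,\lambda)^{-1/(k+1)}$ and $a=\sqrt\tau$. Then $\epsilon\le C/\ln\min(m,\lambda)$, and the hypotheses hold once $\min(m,\lambda)$ is large. Hence $G\le C/\ln\min(m,\lambda)$. Both theorems follow. ∎

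Finally, we justify the comparison in Section IV-B. If preemption is allowed, let each attempt discard its unfinished samples at time $2\tau$. By the proof of Lemma 3, it holds a top sample at that time with probability at least $c$, and then it lasts until $a$. So Lemma 3 and Proposition 2 hold with $\gamma$ replaced by $1$. Taking $\tau=a^2$ gives a gap of $O(m^{-1/(2k+1)}+\lambda^{-1/(2k+2)})$.

## References

[1] A. Arafa and R. D. Yates. Age and value of information optimization for systems with multi-class updates. In *Proc. IEEE ICC*, 2024. arXiv:2408.12589.

[2] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff. Update or wait: How to keep your data fresh. *IEEE Trans. Inf. Theory*, 63(11), 2017.

[3] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis. Age and value of information: Non-linear age case. In *Proc. IEEE ISIT*, 2017.

[4] P. Zou, O. Ozel, and S. Subramaniam. On age and value of information in status update systems. arXiv:2003.14069, 2020.

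[5] C. Kam, S. Kompella, G. D. Nguyen, and A. Ephremides. Effect of message transmission path diversity on status age. *IEEE Trans. Inf. Theory*, 62(3), 2016.

[6] R. Talak and E. Modiano. Age-delay tradeoffs in queueing systems. arXiv:1911.05601, 2019.

[7] R. D. Yates. Status updates through networks of parallel servers. In *Proc. IEEE ISIT*, 2018.

[8] N. Akar and S. Ulukus. Distribution of age of information in the Erlang loss system. arXiv:2609.39667, 2026.

[9] V. Ramani, I. Seskar, and R. D. Yates. Timely and energy-efficient multi-step update processing. arXiv:2411.19854, 2024.

[10] A. M. Bedewy, Y. Sun, and N. B. Shroff. Minimizing the age of information through queues. arXiv:1709.04956, 2017.

[11] V. B. Nevzorov. Record and interrecord times for sequences of nonidentically distributed random variables. *J. Soviet Math.*, 36(4):510–516, 1987.

[12] P. He and K. A. Borovkov. Limit theorems for record indicators in threshold $F^\alpha$-schemes. *Teor. Veroyatn. Primen.*, 65(3):521–537, 2020.
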